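# Fault-Tolerant Online Bin Packing with an Asymptotic Competitive Ratio Below 1.577

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online bin packing in the primary-standby model. An item of size $x$ needs one primary replica of size $x$ and $f$ standby replicas of size $x/\eta$. Bins fail and recover while items arrive, and at most $f$ of them are down at a time. A lost primary replica is replaced by promoting a standby replica, and no primary replica is demoted to make room for it. The best known asymptotic competitive ratio in this model is $1.75$, due to Kamali and Nikbakht.

For all fixed $f\ge1$, $\eta>1$ and $\xi>0$, we give a deterministic algorithm, Harmonic-Trade, with asymptotic competitive ratio at most $41/26+\xi$. For small $\xi$ this is below $1.577$. It is therefore also below $1.57821\ldots$, the best bound we know of in the literature for online bin packing without failures.

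## 1 Introduction

An online bin packing algorithm receives items with sizes in $(0,1]$ and must assign each one to a unit bin before it sees the next. Its cost is the number of bins it uses. In server consolidation, the bins are servers and the items are tenants.

Servers can fail, so a tenant is kept on several of them. One copy serves requests, while lighter copies stand by. A standby copy grows when it takes over, and the packing must leave room for this growth. The space that a replica needs thus depends on the other replicas in its bin. This makes it hard to combine replicas of different sizes, which is how the best classic algorithms save bins.

An algorithm has *asymptotic competitive ratio* at most $c$ if it uses at most $c\cdot\mathrm{Opt}(\sigma)+O(1)$ bins on every input $\sigma$. The additive term may depend on $f$, $\eta$ and the parameters of the algorithm. All ratios below are asymptotic.

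### 1.1 Previous work & contribution

Early work on fault-tolerant consolidation divides the load of an item equally among its replicas (see, e.g., [5]). The primary-standby model is due to Li and Tang [8], who obtained ratio 2 when failures occur after packing [9]. The closest work to ours is that of Kamali and Nikbakht [6]. Their algorithm Harmonic-Stretch allows failures and recoveries at any time and has ratio at most $1.75$. We know of no later improvement in this model.

Without failures, Harmonic approaches ratio $1.691$ [7], and its refinements [7, 11, 12] reach $1.58889$. Advanced Harmonic achieves $1.57829$ [1]. Martin [10] recently tuned it by computer to $1.57821\ldots$. The classic problem has a lower bound of $1.54278$ [2].

We prove a ratio of $41/26+\xi$, where $41/26=1.57692\ldots$, for every fixed $f$ and $\eta$ in the setting of [6] (Theorems 1 and 2). The proof can be checked by hand. It has three main ingredients.

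- We separate the reservation of space from the placement of replicas. Tolerating failures then costs only an additive constant, even when a bin mixes sizes and mixes primary and standby replicas.
- The bins of large replicas are divided in fixed proportions among four independent matching processes. This copes with the different ways in which primary and standby replicas fit together.
- Small and medium replicas *trade*. Whichever group arrives later adapts its packing to the earlier one.

Several tools are borrowed. Harmonic classes, and packing a fixed fraction of a class sparsely, come from [7, 11, 12]. Containers, and dividing the weight of a bin between two matched containers, come from [1]. From [6] we take the merging of tiny items, the rule of one promotion per bin, and the counting argument behind that rule. The feasibility condition of Section 2 is a special case of bin packing with fragile objects [3, 4].

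## 2 The primary-standby model

**Definition 1.** Fix an integer $f\ge1$ and a real $\eta>1$. When an item of size $x\in(0,1]$ arrives, one primary replica of size $x$ and $f$ standby replicas of size $x/\eta$ are placed irrevocably in distinct working bins. Between arrivals, bins may fail or recover, with at most $f$ failed at any time.

When an item loses its primary replica, one of its standby replicas in a working bin is promoted and grows to size $x$. The promotion may be undone when the original bin recovers. Primary replicas of other items are not demoted to make room. A packing is *valid* if, under every such pattern of failures, each item always has a primary replica in a working bin and no bin has load above 1. $\mathrm{Opt}(\sigma)$ is the least number of bins in a valid packing of $\sigma$.

The convention on demotion is the one under which the optimum is bounded in [6, Lemma 4].

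Put $\delta=\eta-1$. A replica of an item of size $x$ has a *load* $a$ and a *reserve* $r$, which depend on its *kind*:
$$(a,r)=(x,0)\ \text{ for a primary replica},\qquad (a,r)=(x/\eta,\ \delta x/\eta)\ \text{ for a standby replica}.$$
Thus $x=a+r$ and $r\le\delta a$. For a set $Z$ of replicas, $a(Z)$ is the total load, and other quantities are summed in the same way. Let $r_Z$ be the largest reserve in $Z$. The *span* of $Z$ is $\mathrm{sp}(Z)=a(Z)+r_Z$, and $Z$ is *feasible* if $\mathrm{sp}(Z)\le1$. Span is subadditive.

**Lemma 1.** Every bin of a valid packing is feasible.

*Proof.* If the bin has standby replicas, take the largest one and fail the other $f$ bins of its item. This replica must be promoted, and nothing else in the bin shrinks. ∎

## 3 Harmonic-Trade algorithm

The algorithm has four components.

*Item classification.* Tiny items are merged, and replicas are divided into finitely many types.

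*Maintaining containers.* Space is reserved in batches of *spots*, each for one replica of a given type. The spots of a bin always form a feasible set.

*Packing strategy.* A replica takes a vacant spot of its type, chosen so that items and bins form no short cycle.

*Adjustment strategy.* Lost primary replicas are replaced greedily, with at most one promotion per bin.

Throughout,
$$R=\tfrac{41}{26},\qquad \Delta=0.268,\qquad R-1=0.57692\ldots,\qquad 2-R=0.42307\ldots.$$
We first choose a small $\varepsilon>0$, then a much smaller $\gamma>0$, and then a multiple $K\ge1/\gamma$ of 1000. The constants in $O(\gamma)$ depend only on $\eta$ and $\varepsilon$. Terms $O(1)$ may depend on all parameters, but not on the input.

### 3.1 Item classification

Items of size at most $\varepsilon^2$ are *tiny*. They are collected in *bundles*, each treated as one item of size $\varepsilon$ (Section 3.3). A *unit* is a bundle or a non-tiny item. From now on, replicas are replicas of units unless stated otherwise. A feasible set has at most $D=\lceil\eta/\varepsilon^2\rceil$ of them.

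For a replica, define
$$y=\frac a{1-r},\qquad j=\lfloor 1/y\rfloor,\qquad \varphi=a+\frac r2,\qquad z=a+\min\{2y,\tfrac12\}\,r .$$
The *class* $j$ is the largest number of copies that form a feasible set. We have $y>1/(j+1)$ and $a>1/(j+\eta)$. A replica is *large* if $j=1$, *medium* if $j=2$, and *small* otherwise.

In classes 2 and 3 we have $z=\varphi\ge y$. In higher classes, $z=y(1+r)=a(1+r)/(1-r)$. A medium replica has $\varphi>1/3$. We distinguish the following replicas.

- A replica is *light* if $j\ge4$ and $x\le\Delta$. We then put $k=\lfloor(\Delta-r)/a\rfloor\ge1$.
- A light replica is a *donor* if $j\ge6$ and $x\le0.172$.
- A large replica is *roomy* if $x\le1-\Delta$. A medium replica is *roomy* if $\varphi\le(1-\Delta)/2=0.366$.
- A roomy medium replica is a *trader* if $x\le3/7$.
- A large replica is *strong* if it is primary with $x\le4/7$, or standby with $x\le0.634$.

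For classes 2 and 3, let $\lambda=\frac12-x$ for a primary replica and $\lambda=\frac{\eta}{\eta+1}-x$ for a standby replica.

Partition $(\varepsilon^2,1]$ into finitely many intervals $(x',x'']$ of length at most $\gamma$. Choose them so that, for both kinds, $j$, $k$, the properties above and the test $x\le0.36$ are constant on each interval. A *type* is a kind together with an interval. A spot of this type is sized for $x''$, and the algorithm evaluates all formulas at $x''$.

### 3.2 Maintaining containers

A *container* is a set of spots of one type that lie in one bin. There are four *pools*: $A$, $B$, $M_P$ and $M_S$. A container may be a *guest* of one pool, or it may offer one *slot* in one pool, or it may do neither.

We describe a regular *batch* by rates. A container of rate $c$ is created $\lceil cK\rceil$ times. Each regular batch has between $K$ and $K+2D$ spots.

**Small types.** Containers of $j$ spots have rate $v$, and guests of $k$ spots have rate $s$. Their total rate is $u=v+s$.

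- A light type has $u=Ra$, and its guests belong to $A$.
- A type of class 3 with $x\le0.36$ has $k=1$ and $u=R\min\{a,1/4\}$, and its guests belong to $B$.
- Every other small type has $s=0$ and $u=v=1/j$.

In the first two cases we require $jv+ks=1$, that is,
$$v=\frac{1-ku}{j-k},\qquad s=\frac{ju-1}{j-k}.$$
Both rates are nonnegative, because $ku<1$ and $ja>1-x\ge0.64>1/R$. In all cases $v\le1/j$.

**Medium types.** Put
$$g=\min\Big\{\tfrac2{13},\ \max\{\tfrac1{13},\tfrac54\lambda\}\Big\},\qquad \alpha=2g-\tfrac2{13}\in\big[0,\tfrac2{13}\big].$$
Single spots have rate $\alpha$. They are guests of $M_P$ for a primary type and of $M_S$ for a standby type. Pairs of spots have rate $(1-\alpha)/2\ge11/26>0.422$. The total rate is
$$\mu=\tfrac{1+\alpha}2=g+\tfrac{11}{26}\le R-1 .$$
We select three disjoint groups of pairs.

- Pairs of rate $0.135$ offer a slot in $B$.
- If the type is roomy, pairs of rate $0.077$ offer a slot in $A$.
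- If the type is a trader, pairs of rate $0.21$ are *spare*.

**Large types.** There are $K$ single spots. They offer slots in $B$, $M_P$ and $M_S$ at rates $0.278$, $0.255$ and $0.255$. If the type is roomy, the remaining rate $0.212$ offers slots in $A$.

**Matching.** A guest *fits* a slot of its pool if the two containers together are feasible. A new guest joins the bin of a vacant slot that it fits, if there is one. Otherwise it *waits* in a new bin. A new container with a slot joins the bin of a waiting guest that fits it, if there is one, and otherwise opens a new bin. Containers that are neither guests nor offer slots open new bins.

**Trading.** Put $t=\max\{0,v-\frac{12}{13}z\}$ for donors and $t=0$ for other small replicas. The algorithm keeps one account, initially empty, and modifies batches as follows.

1. Suppose a batch of a donor type is ordered. If some spare pair is *open*, a container of $k$ spots is added to its bin, the pair ceases to be open, and nothing else is created. Otherwise a regular batch is created and $tK$ is deposited.
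2. Suppose a batch of a trader type is ordered. If the account holds at least $K/40$, this amount is withdrawn, and $K/40$ of the new spare pairs are *split*. Each split pair is created as two single guests of $B$. Otherwise all spare pairs of the batch become open.

**Example.** Consider primary replicas of sizes just above $1/2$, $1/3$, $1/7$ and $1/43$, which fit in one bin. Even if all guests are matched, their other containers have total rate about $1+0.423+0.155+0.019=1.597$. If the small replicas come first, the account pays for splits, and matching the resulting guests saves about $0.023$. If the medium replicas come first, small replicas enter the open pairs at no cost.

**Lemma 2.** The spots of every bin are feasible, and no waiting guest fits a vacant slot. Every guest of $A$ fits every slot of $A$. Every guest of $B$ fits the $B$-slot of every strong type.

*Proof.* A container of $k$ light spots has span at most $\Delta$. A roomy large spot or a roomy pair has span at most $1-\Delta$. This proves the claim about $A$, and shows that trading preserves feasibility. The first sentence now follows from the matching rule.

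A guest of $B$ has span at most $3/7$, so it fits with a strong primary spot. Its load is at most $0.366$ and its reserve is at most that of a large standby spot, so it also fits with a strong standby spot. ∎

### 3.3 Packing strategy

Consider the bipartite graph that joins each unit to the bins holding its replicas. The replicas of a new unit are placed one at a time. A bin is *forbidden* if it is failed, or if it is currently within distance 5 of the unit. A replica takes a vacant spot of its type in a bin that is not forbidden. As long as there is no such spot, the algorithm orders batches of that type.

A bundle is *unfinished* while its items have total size at most $\varepsilon-\varepsilon^2$. A tiny item joins an unfinished bundle whose bins all work. If there is none, a new bundle is packed for it. The items of a bundle are promoted and demoted together.

**Lemma 3.** The graph has no cycle of length at most 6, and the replicas of a unit lie in distinct bins. At all times there are $O(1)$ vacant spots and $O(1)$ unfinished bundles.

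*Proof.* The distance rule gives the first sentence. All degrees are at most $d=\max\{D,f+1\}$, so at most $f+3d^5$ bins are forbidden. A batch is therefore ordered only when its type has at most $(f+3d^5)D$ vacant spots. It adds between 1 and $K+2D$ spots. Hence the ordering stops, and each of the finitely many types has $O(1)$ vacant spots.

When a bundle is started, every unfinished bundle has a replica in a failed bin. There are at most $fD$ such bundles. ∎

### 3.4 Adjustment strategy

The *home* of a unit is the bin where its primary replica was placed. After failures or recoveries, the algorithm first cancels the promotions in failed bins and the promotions of units whose home works. It then goes through the units that lack a working primary replica. For each one, it promotes a standby replica in a working bin that holds no promoted replica.

**Theorem 1.** If at most $f$ bins are failed at any time, the required standby replica always exists, and the packing of Harmonic-Trade is valid.

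*Proof.* Let $e$ be the unit being processed, and let $H$ be its failed home. Suppose that a bin $\beta$ with a standby replica of $e$ cannot be used. If $\beta$ is failed, blame $\beta$. Otherwise $\beta$ holds a promoted replica of another unit $e'$, and we blame the failed home of $e'$. In both cases, a path of length 1 or 3 leads from $e$ through $\beta$ to the blamed bin.

The bin $H$ is not blamed, since this would give a cycle of length 4. No bin is blamed twice, since this would give a cycle of length at most 6. Thus at most $f-1$ of the $f$ standby bins are unusable.

A bin holds at most one promoted replica, so its load is at most its span. By Lemma 2, the span is at most 1. ∎

## 4 Competitiveness of Harmonic-Trade

We give the replicas weights that pay for the bins of the algorithm. We then show that every feasible set weighs at most $R+O(\gamma)$.

### 4.1 Weighting

Consider the end of the input. A small type is *served* if none of its guests waits. A medium type is *served* if none of its guests waits in $M_P$ or $M_S$. A type is *saturated* in a pool if none of its slots in that pool is vacant. Replicas inherit these properties. By Lemma 2, if a waiting guest fits the slots of a type, then that type is saturated in the guest's pool.

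Exactly one of the following scenarios holds.

- **I.** A guest of $A$ waits.
- **II.** No guest of $A$ waits, but a guest of $B$ does.
- **III.** No guest of $A$ or $B$ waits, and some pair is open.
- **IV.** No guest of $A$ or $B$ waits, and no pair is open.

Put $\bar v=\max\{v,0.12/k\}$ for donors and $\bar v=v$ for other small replicas. The table defines the *base weight* $\omega$. A bracket is 1 if its condition holds and 0 otherwise, and "sat" means saturated in $B$.

| | large | medium | class 3 | class $\ge4$ |
|---|---|---|---|---|
| I | $1-0.212[\text{roomy}]$ | $\mu-0.077[\text{roomy}]+0.025[\text{trader}]$ | $u$ | $u$ |
| II | $1-0.1112[\text{sat}]$ | $\mu-0.054[\text{sat}]$ | $u-0.6s[\text{served}]$ | $v+t$ |
| III | $1$ | $\mu$ | $v$ | $v-t$ |
| IV | $1$ | $\mu-0.025[\text{trader}]$ | $v$ | $\bar v$ |

Each of $M_P$ and $M_S$ also gives *credits*. Let $\alpha^\circ$ be the rate $\alpha$ of the smallest type with a waiting guest in the pool, or 0 if no guest waits. Put $\theta=\alpha^\circ/0.255<1$. A served medium replica of the pool's kind gets credit $(1-\theta)\alpha$. A large replica saturated in the pool gets credit $\alpha^\circ$.

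The *weight* $w$ is the base weight minus all credits. We evaluate it at the true size of the unit. The formulas are Lipschitz on each type, so this differs by $O(\gamma)$ from the value at the size of the spot.

**Lemma 4.** If there are $n$ replicas of total weight $w(\sigma)$, the algorithm opens at most $w(\sigma)+O(\gamma)n+O(1)$ bins.

*Proof.* By Lemma 3, we may charge spots in place of replicas. Before splits and matches are counted, a regular batch costs $u$, $\mu$ or 1 per spot, up to $O(\gamma)$. A split adds one bin, and a match saves one. Donor spots added to open pairs cost nothing and have nonnegative weight.

In $M_P$ and $M_S$, give the fraction $\theta$ of each saving to the slot and the rest to the guest. This pays for the credits. The other terms depend on the scenario.

*Scenario I.* All slots of $A$ are occupied, by Lemma 2. Give them the savings of $A$. Splits cost at most $1/40$ per trader spot.

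In the remaining scenarios, give the savings of $A$ to its guests. This lowers the cost of a light spot from $u$ to $v$.

*Scenario II.* Give $0.6$ of each saving in $B$ to the guest and $0.4$ to the slot. Note that $0.4\cdot0.278=0.1112$ and $0.4\cdot0.135=0.054$. The number of splits is at most the sum of the deposits, so a charge of $t$ per donor spot pays for them.

In the last two scenarios, give the savings of $B$ to its guests. A spot of class 3 then costs $v$, and each split saves one bin overall.

*Scenario III.* Take a pair that is still open. When it was created, the account held less than $K/40$, and nothing has been deposited since. So the number of splits is at least the sum of the deposits minus $K/40$. This pays for subtracting $t$ from the donor spots of regular batches.

*Scenario IV.* A trader batch either saved $K/40$ bins by splits, or had all its $0.21K$ spare pairs filled with donor containers. Each such container costs nothing and weighs $k\bar v\ge0.12$. Since $0.21\cdot0.12>1/40$, we may subtract $1/40$ per trader spot in both cases. ∎

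### 4.2 Bounds on sizes and weights

Since $r_Z\le\delta a(Z)$, every feasible set $Z$ satisfies
$$y(Z)\le\frac{a(Z)}{1-r_Z}\le\mathrm{sp}(Z)\le\min\{1,\eta\,a(Z)\}.\tag{1}$$

**Lemma 5.** Let $X$ be feasible and contain a large replica $\ell$.

(a) We have $z(X\setminus\{\ell\})<1/2$. Any two replicas of $X\setminus\{\ell\}$ have $\varphi$-values with sum below $1/2$.

(b) Let $X=\{\ell,q\}\cup Z$, where $q$ has class 2 or 3. Then $\mathrm{sp}(Z)<\lambda_q$. If $q$ is standby, then even $\eta a(Z)<\lambda_q$. Moreover, $\lambda_q<0.1716$ in class 2 and $\lambda_q<\Delta$ in class 3.

(c) In (b), all replicas of $Z$ are light, and at most one has $k=1$.

*Proof.* (a) Give the replicas other than $\ell$ coefficients $c_p\in[0,1/2]$ with sum at most 1. We claim that $\sum(a_p+c_pr_p)<1/2$. If $\ell$ is primary, this sum is at most the span of the other replicas, which is below $1/2$. If $\ell$ is standby, their load is below $1/(\eta+1)$, and $a_p+c_pr_p\le a_p(\eta+1)/2$. Both statements follow, since $\sum2y_p<1$ by (1).

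(b) Let $q$ be primary. The bound is immediate if $\ell$ is primary. Otherwise
$$\eta a(Z)<\tfrac{\eta}{\eta+1}-\eta x_q\le\tfrac12-x_q,$$
because $x_q>1/4$.

Let $q$ be standby. We need $a(Z)<\frac1{\eta+1}-a_q$, which is immediate if $\ell$ is standby. Otherwise $a(Z)<\frac12-\eta a_q$. This suffices because $a_q>\frac1{\eta+3}\ge\frac1{2\eta+2}$.

For primary $q$, $\lambda_q$ is below $1/6$ in class 2 and below $1/4$ in class 3. For standby $q$, the corresponding bounds are
$$\frac{\eta}{(\eta+1)(\eta+2)}\le3-2\sqrt2<0.1716,\qquad\frac{2\eta}{(\eta+1)(\eta+3)}\le2-\sqrt3<\Delta .$$

(c) We have $y(Z)<1/4$ and $\mathrm{sp}(Z)<\Delta$, so the replicas are light. The condition $k=1$ means $2a+r>\Delta$, and two such replicas together have span above $\Delta$. ∎

For class at least 4, put $\hat v=\max\{\bar v,v+t\}$. The base weight is at most $\hat v$ in scenarios II–IV, and at most $\bar v$ in III and IV.

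**Lemma 6.** Consider a replica of class $j\ge4$.

(a) We have $\hat v\le\frac54y$ and $\bar v\le\frac{15}{13}z$.

(b) If it is light and $k\ge2$, then $\bar v\le z$ and $\hat v\le\frac{14}{13}z$.

(c) If it is light and $k=1$, then $\hat v\le\frac{14}{13}z+0.0242$, and
$$\bar v\le\begin{cases}0.22821+0.91(z-\frac15)&j=4,\\ z+0.0177&j=5,\\ z+0.0121&j\ge6.\end{cases}$$

(d) If $x\le0.102$ and $k\ge3$, then $\hat v\le0.98z$. If $x\le0.068$ and $a\le0.05$, then $\bar v\le0.91z$.

*Proof.* We use the function $h(r)=(\Delta-r)(1+r)/(1-r)$, which decreases on $[0,\Delta]$.

Suppose first that the replica is not light. Then $\hat v=1/j\le\frac54y$. If $r\ge1/12$, this is at most $\frac{15}{13}z$. Otherwise $a>\Delta-r$ gives $z>h(1/12)>13/60$, so $\frac{15}{13}z>1/4\ge1/j$.

Now let it be light. For $\kappa\in\{1,k\}$ we have $jv+\kappa s\le1$ and $v+s=Ra$. Hence
$$v\le\frac{1-\kappa Ra}{j-\kappa}\le y\,\frac{j+1-\kappa R+\kappa Rr}{j-\kappa}.\tag{2}$$
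Also $j+1>(1-r)/a\ge k/\Delta>2kR$. Taking $\kappa=k$ therefore gives
$$v\le z\,\frac{j+1-kR}{j-k}=z\Big(1-\frac{k(R-1)-1}{j-k}\Big).\tag{3}$$
The definitions of $j$ and $k$ give
$$ka>\Delta-x,\qquad ka>\frac{k}{k+1}(\Delta-r),\qquad j-k<1+\frac{1-\Delta}{a}.\tag{4}$$

We next bound the term $0.12/k$ of a donor. By (4), $ka>0.096$, so $0.12/k<\frac54y$. If $k=1$, then $r<0.076$ and $z>h(0.076)/2>0.11$. If $k\ge2$, then $kz\ge0.12$. Indeed, $kz\ge\frac54ka$ when $r\ge1/9$, and $kz>\frac23h(1/9)>0.13$ otherwise. Under either hypothesis of (d), $ka>0.166$, so $0.12/k<0.73z$. Thus $0.12/k$ obeys all the claimed bounds.

It remains to bound $v$ and, for donors, $v+t=\max\{v,2v-\frac{12}{13}z\}$.

(a) We have $v\le1/j\le\frac54y$. By (3), $v\le(1+\frac{2-R}3)z<\frac{15}{13}z$. For a donor, (2) with $\kappa=1$ gives $v\le y(7-R+Rr)/5$. Since $2R/5<12/13$, it follows that
$$2v-\tfrac{12}{13}z\le\Big(\tfrac{2(7-R)}5-\tfrac{12}{13}\Big)y<\tfrac54y .$$

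(b) Here $k(R-1)>1$, so (3) gives $v\le z$.

(c) Use $a\ge\frac{1-r}{j+1}$ and $z-\frac1{j+1}\ge\frac r{j+1}$. Since $R/(j-1)<0.91$,
$$v\le\frac{j+1-R+Rr}{j^2-1}\le\frac{j+1-R}{j^2-1}+0.91\Big(z-\frac1{j+1}\Big)\le z+\frac{2-R}{j^2-1}.$$
This gives the three bounds on $\bar v$, and the bound on $\hat v$ for $j\ge5$. For $j=4$, use $\hat v=v\le z+0.0283$ and $z>1/5$.

(d) In the first case, (4) gives $j-k<1+4.41k$. The fraction $(k(R-1)-1)/(1+4.41k)$ increases with $k$ and exceeds $0.05$ at $k=3$. So $v\le0.95z$ and $v+t\le0.98z$. In the second case, (4) gives $k\ge5$ and $j-k<1+3.66k$. The corresponding fraction exceeds $0.09$. ∎

**Lemma 7.** A replica of class 3 has $\omega\le R/4$. If it is served, then $\omega\le0.3395$ in scenarios II–IV. It also satisfies $v\le0.30289+0.91(z-\frac14)$.

*Proof.* We have $u\le R/4$ and $v\le1/3$. If $x\le0.36$, then $u-0.6s=0.1u+0.3<0.3395$. Otherwise $u=1/3$. This proves the first two claims.

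For the last claim, recall that $4a+r>1$. If $x>0.36$, then $z>(1+2x)/6>0.286$, and the bound exceeds $v=1/3$. If $x\le0.36$, then
$$v=\tfrac12\big(1-\tfrac R4\big)+\tfrac R2\max\{0,\tfrac14-a\}.$$
Here $z\ge\max\{a,\frac12-a\}$ and $R/2<0.91$, which gives the bound. ∎

In scenario I we use simpler bounds. Put $\rho=\max\{R,(\eta+3)/3\}$. Then
$$\omega\le\min\{Ry,\rho a\}\ \text{ for small replicas},\qquad\omega\le\min\{R-1,R\varphi\}\ \text{ for medium replicas}.\tag{5}$$
The first bound follows from $u\le\max\{Ra,1/j\}$ and $a>1/(j+\eta)$. For the second, a roomy medium replica has $\omega\le R-1-0.052<R/3$. Any other medium replica has $R\varphi>0.366R>R-1$.

### 4.3 The weight of a feasible set

**Lemma 8.** A feasible set $X$ with no large replica has $\omega(X)\le R+O(\gamma)$.

*Proof.* By (1), there are at most two medium replicas. Each has base weight at most $R-1$.

**Case 1: scenario I.** If $\rho=R$, then (5) gives $\omega(X)\le R\,\mathrm{sp}(X)$. If no medium replica is standby, it gives $\omega(X)\le R\,y(X)$.

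Otherwise $\eta+3>3R$, and so
$$\frac{\rho}{\eta+2}\le\frac R{3R-1}=\frac{41}{97}<2-R .$$
A standby medium replica has $x>\eta/(\eta+2)$. So the small replicas have load below $2/(\eta+2)$ if there is one medium replica, and below $1/(\eta+2)$ if there are two. Their base weight is below $1$ and $2-R$, respectively, as required.

**Case 2: scenarios II–IV.** We use Lemmas 6(a) and 7. With no medium replica, $\omega(X)\le R\,y(X)$. With one, the small replicas have total $y$ below $2/3$, and at most two of them have class 3. Their base weight is at most $\frac54\cdot\frac23+2(\frac R4-\frac5{16})<1$.

Now let $m$ and $m'$ be medium, with $a_m\le a_{m'}$. The small replicas have total $y$ below $1/3$. If none has class 3, their base weight is at most $5/12<2-R$.

So let $X=\{m,m',q\}\cup Z$, where $q$ has class 3 and $y(Z)<1/12$. We claim that $\omega(Z)\le0.082$. By Lemma 6(d), it is enough to show that $z(Z)\le1/12$ and that each replica of $Z$ has $x\le0.102$ and $3a+r\le\Delta$. Note that $z(Z)\le a(Z)+r_Z/6$.

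If $m$, $m'$ and $q$ are primary, these conditions follow from $\mathrm{sp}(Z)<1/12$. Otherwise
$$a(Z)<\frac1{(\eta+2)(\eta+3)}.$$
Indeed, if a medium replica is standby, then $a(Z)<1-\frac{\eta+1}{\eta+2}-\frac1{\eta+3}$. If only $q$ is standby, then $a(Z)<\frac13-\frac\eta{\eta+3}$, and $(3-2\eta)(\eta+2)\le3$. Consequently each replica of $Z$ has $x\le\eta a<1/(5+2\sqrt6)<0.102$ and $3a+r\le(\eta+2)a<1/4$. Also $z(Z)\le(1+\delta/6)a(Z)\le1/12$. This proves the claim.

If $q$ is served, we are done, since $0.3395+0.082<2-R$. Otherwise we are in scenario II, and a guest of the type of $q$ waits. If this guest fits a pair of the type of $m$, then $m$ is saturated in $B$, and $R/4+0.082-0.054<2-R$.

Suppose that it does not fit. At their true sizes, $q$ and two copies of $m$ have span at most $1-a(Z)$, while the corresponding spots have span above 1. Thus $a(Z)=O(\gamma)$, so $\omega(Z)=O(\gamma)$. The bound follows from $R/4<2-R$. ∎

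**Lemma 9.** Let $X$ be feasible and contain a large replica $\ell$. Suppose that $X$ has no medium replica, or that scenario I holds and $\ell$ is roomy. Then $\omega(X)\le R+O(\gamma)$.

*Proof.* Put $S=X\setminus\{\ell\}$. It has at most one replica of class 3. If there is one, call it $q$ and put $Z=S\setminus\{q\}$.

**Case 1: scenario I.** If $\ell$ is roomy, then (5) and Lemma 5(a) give $\omega(X)\le0.788+R\,z(S)<R$.

If $\ell$ is primary and not roomy, then $y(S)<\Delta$, so $\omega(S)<R\Delta<R-1$. If it is standby and not roomy, then $a(S)<\min\{\Delta,\frac1{\eta+1}\}$. Hence
$$\omega(S)\le\rho\,a(S)<\max\{R\Delta,(1+2\Delta)/3\}<R-1 .$$

**Case 2: scenario II.** Suppose that $\ell$ is saturated in $B$. Without $q$, we have $\omega(X)\le1-0.1112+5/8<R$. With $q$, we have $z(Z)<1/4$, and Lemmas 5(c), 6(b), 6(c) and 7 give
$$\omega(X)\le1-0.1112+\tfrac R4+\tfrac{14}{13}\cdot\tfrac14+0.0242<1.5765 .$$

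Suppose that $\ell$ is not saturated in $B$. By Lemma 2, it is not strong. We claim that the replicas of class at least 4 have total $y$ below $0.433$, and below $0.183$ if $q$ exists.

For primary $\ell$, this follows from $y(S)<3/7$. For standby $\ell$, we have $a(S)<\min\{0.366,\frac1{\eta+1}\}$, so $\frac{\eta+3}4a(S)<0.433$. The claim follows because $y=a+ry\le\frac{\eta+3}4a$ in classes at least 4, while $\frac{\eta+3}4a_q>\frac14$.

Without $q$, we obtain $\omega(S)\le\frac54\cdot0.433<R-1$. If $q$ is served, then $\omega(S)\le0.3395+\frac54\cdot0.183<R-1$. Otherwise a waiting guest of the type of $q$ does not fit a vacant slot of the type of $\ell$. Then $a(Z)=O(\gamma)$, and $\omega(S)\le R/4+O(\gamma)$.

**Case 3: scenarios III and IV.** Without $q$, we have $\omega(S)\le\frac{15}{13}z(S)<R-1$. If $q$ exists and $Z$ has no replica of class 4, then Lemmas 5–7 give
$$\omega(S)\le0.30289+(z(S)-\tfrac14)+0.0177<0.571 .$$

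Finally, let $Z=\{p\}\cup T$, where $p$ has class 4. Then $a(T)\le z(T)<0.05$. Every replica of $T$ has $x\le0.068$, for the following reasons.

- If $q$ is standby, then $\eta a(T)<\Delta-\frac\eta{\eta+4}\le0.068$.
- If $q$ and $p$ are primary, then $\mathrm{sp}(T)<\frac14-\frac15$.
- If $q$ is primary and $p$ is standby, then $\frac\eta{\eta+4}<x_p<\frac14$. So $\eta<4/3$ and $\eta a(T)<0.068$.

Lemmas 6(c), 6(d) and 7 now give
$$\omega(S)\le0.30289+0.22821+0.91\big(\tfrac12-\tfrac14-\tfrac15\big)=0.5766<R-1.\qquad∎$$

Only the remaining sets need the credits.

**Lemma 10.** If $X=\{\ell,m\}\cup Z$ is feasible, with $\ell$ large and $m$ medium, then $w(X)\le R+O(\gamma)$.

*Proof.* By Lemma 9, we may assume in scenario I that $\ell$ is not roomy. By Lemma 5, $z(Z)<1/6$ and all replicas of $Z$ are donors. Let $\lambda$, $g$, $\alpha$ and $\mu$ refer to $m$, and define $W$ by
$$\omega(X)=1+\mu+W=R+\big(g+W-\tfrac2{13}\big)=R+\alpha-(g-W).\tag{6}$$
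The table shows that $W\le\omega(Z)$.

**Step 1: $W\le g$.** We show that $W\le\frac54\lambda$ and $W\le\frac2{13}$.

In scenario I we have $x_\ell>1-\Delta$. This forces $\ell$ and $m$ to be standby, with $\frac1{\eta+2}<a_m<\Delta$. In particular $\eta>R$, so
$$\omega(Z)=R\,a(Z)\le\eta\,a(Z)<\lambda .$$
If $\eta\le2$, then $a(Z)<\Delta-\frac14$. Otherwise $a(Z)<\frac1{(\eta+1)(\eta+2)}<\frac1{12}$. In both cases $W<R/12<2/13$.

In scenarios II–IV, $\omega(Z)\le\frac54y(Z)\le\frac54\mathrm{sp}(Z)<\frac54\lambda$. For the bound $2/13$ there are three cases.

*(i) $m$ is not roomy.* By Lemma 5(a), $z(Z)<0.134$, and every replica of $Z$ has $\varphi<0.134=\Delta/2$. So all of them have $k\ge2$, and $W\le\frac{14}{13}\cdot0.134<\frac2{13}$.

*(ii) $m$ is roomy, but $m$ is not a trader or $\ell$ is not strong.* We show that $y(Z)\le4/33$, which gives $W\le5/33<2/13$.

If $\ell$ is primary and not strong, then $y(Z)<\frac37-\frac13<\frac4{33}$. Otherwise $m$ is standby with $x_m>3/7$, or $\ell$ is standby with $x_\ell>0.634$. In both situations,
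$$a(Z)<\frac1{\eta+1}-a_m<\frac1{(\eta+1)(\eta+2)}.$$
For nonempty $Z$, (1) gives $1/y(Z)\ge1/a(Z)-\delta$. If $\eta\ge3/2$, this exceeds $\eta^2+2\eta+3\ge33/4$.

If $\eta<3/2$, the two situations give $a(Z)<\frac1{\eta+1}-\frac3{7\eta}$ and $a(Z)<0.366-\frac27$, respectively. Both bounds are at most $4/35$, since the first increases on $[1,3/2]$. Hence $1/y(Z)\ge\frac{35}4-\frac12=\frac{33}4$.

*(iii) $m$ is a trader and $\ell$ is strong.* In scenario II, $\ell$ is saturated in $B$, so $W\le\frac5{24}-0.1112<\frac2{13}$. In scenario III, $W\le\frac{12}{13}z(Z)<\frac2{13}$. In scenario IV, Lemmas 5(c) and 6 give $W\le\frac16+0.0121-0.025<\frac2{13}$.

**Step 2: the credits cover the excess.** By (6) and Step 1, $\omega(X)\le R+\alpha$. Consider the pool $M_P$ or $M_S$ of the kind of $m$. If no guest waits there, $m$ has credit $\alpha$ and we are done.

Otherwise let $x^\circ$, $\lambda^\circ$ and $\alpha^\circ$ belong to the smallest waiting guest. Since $\alpha^\circ>0$,
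$$\tfrac54\lambda^\circ\ge\tfrac{\alpha^\circ}2+\tfrac1{13}.\tag{7}$$

Suppose that this guest fits a slot of the type of $\ell$. Then $\ell$ has credit $\alpha^\circ$. If $m$ is served, the credits total at least $0.255\,\theta+(1-\theta)\alpha\ge\alpha$. If it is not served, then $x_m\ge x^\circ-\gamma$, so $\alpha\le\alpha^\circ+O(\gamma)$. Either way we are done.

Suppose now that the guest does not fit. We claim that
$$W\le\tfrac54(x^\circ-x_m)+O(\gamma)=\tfrac54(\lambda-\lambda^\circ)+O(\gamma).\tag{8}$$
Compare the two spots, whose span exceeds 1, with the feasible set $X$. If $\ell$ and $m$ are both primary, we get $\mathrm{sp}(Z)<x^\circ-x_m+\gamma$. If both are standby, we get $\eta a(Z)<x^\circ-x_m+\eta\gamma$. In these cases, (8) follows from the bounds on $\omega(Z)$ in Step 1.

If their kinds differ, we are not in scenario I. The comparison and (7) give
$$a(Z)<x^\circ-x_m+\gamma<0.1716-\tfrac4{65}+\gamma<0.111 .$$
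Moreover, $a(Z)$ is below $\frac1{\eta+1}-\frac13$ or below $\frac12-\frac\eta{\eta+2}$. Thus $\eta<2$ and $a(Z)<(2-\eta)/6$, so $r_Z\le\delta(1-\delta)/6\le1/24$. Every replica of $Z$ therefore has $2a+r<\Delta$. Lemma 6(b) gives $\omega(Z)\le\frac{14}{13}\cdot\frac{25}{23}\,a(Z)\le\frac54a(Z)$, which proves (8).

If $m$ is not served, then $x^\circ-x_m\le\gamma$, so $W\le O(\gamma)$. Since $g\le2/13$, (6) finishes this case.

If $m$ is served, then $w(X)\le R+\theta\alpha-(g-W)$. Using (7), (8) and $\frac54\lambda<0.2145$, we obtain
$$g-W+O(\gamma)\ \ge\ \min\{\tfrac54\lambda,\tfrac2{13}\}-\tfrac54(\lambda-\lambda^\circ)\ \ge\ \tfrac{\alpha^\circ}2+\tfrac3{13}-0.2145\ >\ \tfrac{\alpha^\circ}2+0.016 .$$
Since $\alpha,\alpha^\circ\le2/13$, we also have $\theta\alpha\le0.604\,\alpha^\circ\le\frac{\alpha^\circ}2+0.016$. Hence $w(X)\le R+O(\gamma)$. ∎

**Theorem 2.** Fix $f\ge1$, $\eta>1$ and $\xi>0$. For suitable $\varepsilon$ and $\gamma$, Harmonic-Trade solves the problem of Definition 1 with at most $(\frac{41}{26}+\xi)\,\mathrm{Opt}(\sigma)+c$ bins, where $c$ depends only on $f$, $\eta$ and $\xi$. In particular, an asymptotic competitive ratio below $1.577$ is achievable for every fixed $f$ and $\eta$.

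*Proof.* Write $N=\mathrm{Opt}(\sigma)$ and assume $\varepsilon\le1/4$. We first divide the replicas of the units into $(1+8\varepsilon)N+O(1)$ feasible sets, by the usual argument for refilling tiny items.

The bins of an optimal packing are feasible by Lemma 1. Remove the replicas of tiny items, and let $T_i$ be the load removed from bin $i$. By Lemma 3, the replicas of bundles have total load at most
$$\frac{\sum_iT_i}{1-\varepsilon}+O(1)\le\sum_iT_i+2\varepsilon N+O(1).$$
Each has load and reserve at most $\varepsilon$. Add them to bin $i$ as long as the added load stays at most $T_i-\varepsilon$. The bin remains feasible. If any replicas are left over, each bin received load more than $T_i-2\varepsilon$, so the leftover load is at most $4\varepsilon N+O(1)$. It fits in $8\varepsilon N+O(1)$ further feasible sets.

Credits are nonnegative, so by Lemmas 8–10 each of these sets weighs at most $R+O(\gamma)$. Each has at most $D$ replicas. By Lemma 4, the algorithm opens at most
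$$(R+O(\gamma))(1+8\varepsilon)N+O(1)$$
bins. Choose $\varepsilon$ and then $\gamma$ small enough. Validity follows from Theorem 1. ∎

## 5 Concluding remarks

For every fixed $f$ and $\eta$, the upper bound in the primary-standby model drops from $1.75$ to below $1.577$, with failures and recoveries allowed throughout the input. The additive constant is much larger than that of Harmonic-Stretch, and we have not tried to reduce it.

We do not claim that $41/26$ is optimal. Kamali and Nikbakht [6] observe that a lower bound of $1.54$ carries over from the classic problem when $\eta$ is close to 1. It remains open whether some choice of $f$ and $\eta$ makes the optimal ratio strictly larger than that of classic online bin packing.
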